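# More Silos Do Not Help: The Minimax Excess Risk of Private Non-Convex Federated Learning Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of federated learning (FL) with smooth, Lipschitz, *non-convex* losses under inter-silo record-level differential privacy (ISRL-DP). Suppose that $N$ silos hold $n$ records of $b$ bits each, the model has $d$ parameters, and the silos' population gradients deviate from their average by at most $\upsilon$. For $\sqrt{d/n}\le\epsilon\le1$, the minimax excess risk is, up to logarithmic factors,
$$\min\Big\{1,\ \ \upsilon+\sqrt{d/n},\ \ \big(d\sqrt b/(\epsilon n)\big)^{1/2}\Big\}.$$
For unrestricted heterogeneity this holds for all $\epsilon\le1$. In contrast to the convex and Polyak-Łojasiewicz cases, the rate *does not improve with $N$*. It is attained by the better of two one-round methods: one silo trains alone, or every silo publishes private synthetic data. Our contribution is the lower bound, which allows unlimited interaction and computation. For heterogeneous silos it also holds with a trusted shuffler, secure aggregation and private channels, once 51% of the silos may collude.

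## 1 INTRODUCTION

In cross-silo federated learning, institutions such as hospitals train one model together without pooling their records. They do so in the hope that $N$ silos can learn more than one. Since their messages can reveal individual records, they protect them with *differential privacy* (DP) (Dwork et al., 2006).

The cost of this protection depends on who is trusted. *Central DP* gives all records to a trusted curator. *Inter-silo record-level DP* (ISRL-DP) lets people trust only their own silo, so everything that a silo sends must be private. The *shuffle model* adds a service that anonymizes messages.

For structured losses, collaboration pays off even under ISRL-DP. For convex losses the excess risk decays as $N^{-1/2}$ (Lowy and Razaviyayn, 2023; Gao et al., 2024). Lowy, Ghafelebashi and Razaviyayn (2023) asked for the best possible performance on non-convex losses, with and without a shuffler. Under a proximal Polyak-Łojasiewicz (PL) condition, they showed that the excess risk decays as $1/N$, even for heterogeneous silos. For general losses they bounded the gradient norm instead, since global minimization is computationally hard.

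This leaves open whether computation is the only obstacle. A trusted curator with unlimited time can nearly minimize any Lipschitz loss, and its error vanishes as $N$ grows. We show that distrustful silos cannot match this.

**Problem setup:** Silo $i\in[N]$ holds $X_i\sim\mathcal D_i^n$, drawn independently from unknown distributions on a universe $\mathcal X$ with $|\mathcal X|\le2^b$. Given a loss $f$, let $F_i(w)=\mathbb E_{x\sim\mathcal D_i}f(w,x)$. The goal is to solve
$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1N\sum_{i=1}^NF_i(w)\Big\},\tag{1}$$
where $\mathcal W\subset\mathbb R^d$ is the unit ball. The *excess risk* of an algorithm with output $w_{\rm priv}$ is $\mathbb EF(w_{\rm priv})-F^*$, where $F^*=\min_{\mathcal W}F$. Throughout,
$$\Psi:=\Big(\frac{d\sqrt b}{\epsilon n}\Big)^{1/2}.$$

**Contributions and Related Work:** We study the two questions of Lowy et al. (2023), with excess risk as the measure and with no PL condition.

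> **Question 1.** How small can an ISRL-DP algorithm make the excess risk in (1)?
>
> **Question 2.** How does the answer change when the silos have a trusted shuffler?

Our <u>first and main contribution</u> is an $\widetilde\Omega(\min\{1,\Psi\})$ lower bound for heterogeneous silos (Theorem 3.1). Up to logarithms, $\Psi$ is the error with which *one* silo can privately publish its entire loss function (Hardt and Rothblum, 2010; Bun et al., 2014). So, in the worst case, finding one good model together is as hard as having each silo describe its loss on every model.

Our <u>second contribution</u> is a lower bound for identically distributed silos (Theorem 3.2). Together, the two bounds answer **Question 1** at every level of heterogeneity (Corollary 3.3).

<u>Third</u>, we address **Question 2** when up to $t$ silos collude with the server. For $t<N/2$, the central rate follows from Beimel et al. (2020). For $t\ge0.51N$ and heterogeneous silos, we show that the shuffler does not improve the rate at all (Theorem 3.4).

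| Loss | Trust model | Silos | Excess risk | Source |
|---|---|---|---|---|
| Convex | ISRL-DP | any | $\lesssim\frac1{\sqrt{nN}}+\frac{\sqrt d}{\epsilon n\sqrt N}$ | Gao et al. (2024) |
| Non-convex | Central, or shuffler with $t<N/2$ | any | $\lesssim\sqrt{\frac d{nN}}+\frac d{\epsilon nN}$ | known tools |
| Non-convex | ISRL-DP | identical | $\asymp\sqrt{d/n}$ | **Cor. 3.3** |
| Non-convex | ISRL-DP | any | $\asymp\Psi$ | **Cor. 3.3** |
| Non-convex | Shuffler with $t\ge0.51N$ | any | $\asymp\Psi$ | **Thm. 3.4** |

*Table 1: Rates are capped at 1 and logarithms are omitted. The third row assumes $\epsilon\ge\sqrt{d/n}$.*

Earlier lower bounds do not give these rates. Bounds for federated convex optimization and estimation decay with $N$. Bounds for learning parities in the local and shuffle models (Kasiviswanathan et al., 2011; Cheu and Ullman, 2021) concern one record per party, and a silo with enough records solves those instances alone. Bounds for query release (Bun et al., 2014; Lyu and Talwar, 2024) require answers to all queries. They do not apply to finding one minimizer, which is much easier for a curator. Appendix B discusses related work further and credits the ideas that we use.

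### 1.1 Preliminaries

**Differential Privacy:** Two data sets are *adjacent* if they differ in one record.

**Definition 1 (DP).** An algorithm $R$ is $(\epsilon,\delta)$-DP if $\mathbb P(R(X)\in S)\le e^\epsilon\,\mathbb P(R(X')\in S)+\delta$ for all adjacent $X,X'$ and all events $S$.

**Definition 2 (ISRL-DP).** An FL algorithm is $(\epsilon,\delta)$-ISRL-DP if, for each $i$ and each fixing of the other parties' data and random coins, the list of all messages sent by silo $i$ is an $(\epsilon,\delta)$-DP function of $X_i$.

For Question 2, we also allow unlimited use of shufflers, secure aggregation and private channels (Appendix A). A party's *view* consists of its data, its coins and the messages it receives.

**Definition 3 (Privacy under collusion).** An FL algorithm is *$t$-private* if, for every set of at most $t$ silos, the joint view of these silos and the server is $(\epsilon,\delta)$-DP with respect to the records of the remaining silos.

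Every ISRL-DP algorithm is $(N-1)$-private. Shuffle DP without collusion corresponds to $t=0$.

**Notation and Assumptions:** Let $\ell=\ln(nNb)$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and tildes hide powers of $\ell$ and $\ln(1/\delta)$. We write $\operatorname{avg}$ for a uniform average, $\mathrm{TV}$ for total variation distance, and $R(\mu)$ for the law of $R(X)$ when $X\sim\mu$.

**Assumption 1.** Each $f(\cdot,x)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.

**Assumption 2.** $\|\nabla F_i(w)-\nabla F(w)\|\le\upsilon$ for all $i\in[N]$ and $w\in\mathcal W$.

**Assumption 3.** For a large absolute constant $C$,
$$N\ge2,\qquad0<\epsilon\le1,\qquad0<\delta\le\frac1{CnN\ell},\qquad\min\{d,n\}\ge C\ell^2,\qquad b\ge C\ell^4.$$

Taking $\upsilon=2$ leaves the silos unrestricted. By rescaling, our results extend to $L$-Lipschitz, $\beta$-smooth losses on a ball of radius $D$ whenever $\beta\ge L/D$: multiply the risk by $LD$ and replace $\upsilon$ by $\upsilon/L$.

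The minimax excess risk is
$$\mathcal R_{\rm ISRL}:=\sup_{\mathcal X,f}\ \inf_{\mathcal A}\ \sup_{\mathcal D_1,\dots,\mathcal D_N}\big[\mathbb EF(w_{\rm priv})-F^*\big].$$
Here $\mathcal A$ ranges over ISRL-DP algorithms, and the suprema are subject to Assumptions 1 and 2. We define $\mathcal R_t$ in the same way for $t$-private algorithms, so $\mathcal R_t\le\mathcal R_{\rm ISRL}$.

## 2 ALGORITHMS FOR GENERAL NON-CONVEX LOSSES

The algorithms in this section apply known tools directly. Fix a $(1/n)$-net $\mathcal N$ of $\mathcal W$ with $|\mathcal N|\le(3n)^d$. Subtracting $f(0,x)$ from $f(w,x)$ does not change the excess risk, so assume $|f|\le1$.

> **Algorithm 1: Train Alone**
> 1. Silo 1 samples $w_{\rm priv}\in\mathcal N$ with probability proportional to $\exp\big(-\frac\epsilon4\sum_{x\in X_1}f(w,x)\big)$.
> 2. Silo 1 sends $w_{\rm priv}$ to the server.

> **Algorithm 2: One-Shot Synthetic Data**
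> 1. Each silo $i$ runs private multiplicative weights on $X_i$ with the queries $\{f(w,\cdot)\}_{w\in\mathcal N}$.
> 2. Silo $i$ sends the resulting distribution $\widetilde{\mathcal D}_i$ to the server.
> 3. The server outputs a minimizer of $\sum_i\mathbb E_{x\sim\widetilde{\mathcal D}_i}f(w,x)$ over $\mathcal N$.

**Theorem 2.1 (ISRL-DP Upper Bounds).** Grant Assumptions 1–3. Both algorithms are $(\epsilon,\delta)$-ISRL-DP. Moreover:

1. Algorithm 1 has excess risk $\lesssim\upsilon+\sqrt{d\ell/n}+d\ell/(\epsilon n)$.
2. Algorithm 2 has excess risk $\lesssim\Psi\sqrt\ell\,\ln^{1/4}(1/\delta)$.

**Theorem 2.2 (Shuffler with an Honest Majority).** Grant Assumption 3. If $t<N/2$, then $\mathcal R_t\lesssim\sqrt{d\ell/(nN)}+d\ell/(\epsilon nN)$.

See Appendix D for the proofs.

## 3 LOWER BOUNDS

### 3.1 Inter-Silo Record-Level Privacy

Algorithm 2 appears wasteful. It uses no interaction, and its guarantee gains nothing from averaging $N$ independent releases. Nevertheless, it is optimal.

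**Theorem 3.1 (Heterogeneous Silos).** Grant Assumption 3. Then
$$\mathcal R_{\rm ISRL}\gtrsim\min\big\{1,\ \upsilon,\ \Psi/\sqrt\ell\big\}.$$

**Theorem 3.2 (Identical Silos).** Grant Assumption 3. Then, even for $\mathcal D_1=\dots=\mathcal D_N$,
$$\mathcal R_{\rm ISRL}\gtrsim\min\big\{1,\sqrt{d/n}\big\}.$$

Adding these bounds and comparing with Theorem 2.1 gives the minimax rate.

**Corollary 3.3 (Minimax Excess Risk).** Grant Assumption 3. If $\epsilon\ge\min\{1,\sqrt{d/n}\}$ or $\upsilon\ge\min\{1,d/(\epsilon n)\}$, then
$$\mathcal R_{\rm ISRL}=\widetilde\Theta\Big(\min\big\{1,\ \upsilon+\sqrt{d/n},\ \Psi\big\}\Big).$$

**Remark 3.1 (The Price of Distrust).** With unrestricted heterogeneity, a small excess risk $\alpha$ requires $\widetilde\Omega(d\sqrt b/(\epsilon\alpha^2))$ records *per silo*. A curator needs only $\widetilde O(d/\alpha^2+d/(\epsilon\alpha))$ records *in total*, whatever $b$ is. If $b\ge(\epsilon n\ell/d)^2$, no ISRL-DP algorithm beats the trivial output $w=0$ by more than a constant factor.

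The proofs are in Appendix E. For Theorem 3.1, we plant one good model among exponentially many candidates. Each silo's population consists of $m$ clusters, and every cluster favors the planted model by about $a\asymp\sqrt{d/m}$. The argument has three steps.

1. *One cluster.* A private algorithm that sees $\widetilde O(\sqrt b/\epsilon)$ noisy copies of a cluster center learns almost nothing about a typical parity of that center. Usual fingerprinting arguments show that an estimate has constant error. We need the advantage to be below $1/(nN)$, and obtain this from Gaussian isoperimetry. This lets us take $m\approx\epsilon n/\sqrt b$, so that $a\approx\Psi$.
2. *One silo.* A silo's data carry about $ma^2\asymp d$ bits of information on the planted model. The silo could use them to decide which parities to report. We prevent this with a random code whose rate is just above what one silo can decode and below what two silos can decode.
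3. *Many silos.* An interactive algorithm's advantage is at most a sum of single-silo advantages.

### 3.2 Shuffle Privacy with Colluding Silos

Theorem 3.1 follows from the case $t=N-1$ of the next result.

**Theorem 3.4 (Shuffler without an Honest Majority).** Grant Assumption 3. Let $N/2\le t\le N-1$ and $\gamma=(2t-N+2)/N$, and suppose $\gamma d\ge C\ell^2$. Then
$$\mathcal R_t\gtrsim\min\big\{1,\ \upsilon,\ \Psi\sqrt{\gamma/\ell}\big\}.$$

**Remark 3.2 (A Threshold at One Half).** Let $\upsilon=2$ and grant the hypotheses of Theorem 3.4. For $t\ge0.51N$ we get $\mathcal R_t=\widetilde\Theta(\min\{1,\Psi\})$, which Algorithm 2 attains without a shuffler. Already at $t=N/2$ the lower bound grows with $b$, whereas the upper bound for $t<N/2$ does not, up to logarithms.

## 4 CONCLUDING REMARKS AND OPEN QUESTIONS

For general non-convex losses and constant $\epsilon$, no ISRL-DP algorithm beats the better of training alone and sharing synthetic data by more than logarithmic factors in the worst case. The benefit of collaboration known for convex and PL losses therefore depends on their structure.

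Our bounds do not match in three regimes:

- nearly identical silos with $\epsilon\ll\sqrt{d/n}$;
- nearly identical silos with a shuffler and $N/2\le t<N-1$;
- the window $t=N/2+o(N)$.

In the last regime, it would be interesting to know whether the factor $\sqrt\gamma$ can be removed. Appendix F discusses limitations.

---

# SUPPLEMENTARY MATERIAL

## A Communication Model: Rigorous Definition

The parties are the $N$ silos and the server, each with independent private coins. An algorithm consists of finitely many steps. Each step specifies an abelian group and a set of recipients. Every party submits a group element computed from its current view, and the recipients learn the sum. At the end, the server computes $w_{\rm priv}$ from its view. All spaces are standard Borel and all maps are measurable.

Secure aggregation is such a step. A private message or a broadcast is a step in which only one party submits a nonzero element. A shuffler reveals the multiset of submitted messages, which is the sum of the parties' histograms. An adaptive choice of recipients is simulated by including a step for every recipient set and leaving the unused steps empty.

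All parties follow the algorithm. Requiring privacy only against such parties makes the lower bounds stronger.

## B Further Discussion of Related Work

**Private and distributed optimization:** Lowy et al. (2024) use approximate global minimizers as warm starts for finding stationary points under central DP. Theorem 3.1 limits the quality of such warm starts under ISRL-DP. Auddy et al. (2026) prove van Trees lower bounds for federated private estimation, where the information from different silos adds up. McGregor et al. (2010) separate two-party DP from central DP. Encoding a discrete problem by separated bumps is standard; Alistarh and Korhonen (2020) use such an encoding for communication lower bounds.

**Sources of the techniques:**

- Lemma E.2 builds on cut-and-paste arguments (Bar-Yossef et al., 2004; Braverman et al., 2016), partition arguments (Chor and Kushilevitz, 1991), and the hybrid argument of Cheu and Ullman (2021).
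- Theorem 3.2 uses a hide-and-seek instance in the spirit of Shamir (2014) and Kasiviswanathan et al. (2011).
- The first step of Lemma E.3 is the fingerprinting score calculation (Dwork et al., 2015; Lyu and Talwar, 2024). Its second step is a max-information bound, of the kind that Rogers et al. (2016) prove for product data.
- Combining many fingerprinting instances to obtain the factor $d/\alpha^2$ is due to Bun et al. (2014), who use a reconstruction attack. We instead use soft covering (Wyner, 1975; Han and Verdú, 1993).

## C Building Blocks

We use four known results. Let $\mathcal Q$ be a finite family of functions $\mathcal X\to[-1,1]$.

**Proposition C.1 (McSherry and Talwar, 2007).** Sampling $q\in\mathcal Q$ with probability proportional to $\exp(-\frac\epsilon4\sum_{x\in X}q(x))$ is $(\epsilon,0)$-DP. In expectation, the empirical mean of the sampled $q$ exceeds the minimum by at most $4\ln|\mathcal Q|/(\epsilon n)$.

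**Proposition C.2 (Hardt and Rothblum, 2010; Hardt et al., 2012).** For $\epsilon\le1$ and $0<\delta<1/2$, there is an $(\epsilon,\delta)$-DP algorithm that outputs a distribution on $\mathcal X$ with the following guarantee. Its expected maximum error on the empirical means of $\mathcal Q$ is
$$O\Big(\big(\sqrt{b\ln(1/\delta)}\,\ln(nb|\mathcal Q|)/(\epsilon n)\big)^{1/2}\Big).$$

**Proposition C.3 (Beimel et al., 2020).** Every finite randomized functionality can be computed in the shuffle model, with arbitrarily small statistical security error, against any semi-honest coalition of fewer than $N/2$ parties that sees all shuffled messages.

**Proposition C.4 (Gaussian Isoperimetry; Borell, 1975).** Let $\theta\sim\mathcal N(0,I)$, let $h>0$, and let $\Phi$ be the standard normal distribution function. If $g\ge0$ is Lipschitz and $\mathbb P(g(\theta)>0)\le\Phi(-h)$, then $\mathbb E\|\nabla g(\theta)\|\ge h\,\mathbb Eg(\theta)$.

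To obtain this form, note that a set of Gaussian measure $\Phi(-x)$ has Gaussian perimeter at least $\Phi'(x)\ge x\Phi(-x)$. Apply this to the level sets of $g$ and use the coarea formula.

The lower bounds use privacy through the following decomposition. Since inputs range over finite sets, all output laws have densities with respect to a common measure $dz$.

**Lemma C.5.** Let $p(z\mid y)$ be the output density of an algorithm that is $(\epsilon,\delta)$-DP in a single record $y$, with $\epsilon\le1$. Let $p(z)=\mathbb E_y\,p(z\mid y)$ for some law of $y$. Then $p(z\mid y)=p(z)+p^{(1)}(z,y)+p^{(2)}(z,y)$, where for every $y$,
$$|p^{(1)}(z,y)|\le2\epsilon\,p(z),\qquad\int|p^{(2)}(z,y)|\,dz\le2\delta.$$

*Proof.* Let $p^{(1)}$ be $p(z\mid y)-p(z)$ clipped to $[-2\epsilon p(z),2\epsilon p(z)]$. By privacy, $(p(z\mid y)-e^\epsilon p(z))_+$ and $(e^{-\epsilon}p(z)-p(z\mid y))_+$ each integrate to at most $\delta$. Now use $1-2\epsilon\le e^{-\epsilon}$ and $e^\epsilon\le1+2\epsilon$. ∎

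## D Supplemental Material for Section 2: Upper Bounds

*Proof of Theorem 2.1.* **Privacy:** Each silo sends at most one message, which is DP by Proposition C.1 or C.2.

**Excess risk:** Restricting to $\mathcal N$ costs at most $1/n$. By Hoeffding's lemma, the expected maximum over $\mathcal N$ of the gap between a silo's empirical and population losses is at most $\sqrt{2\ln(2|\mathcal N|)/n}\lesssim\sqrt{d\ell/n}$.

For Algorithm 1, Proposition C.1 then bounds the excess risk on $F_1$ by $O(\sqrt{d\ell/n}+d\ell/(\epsilon n))$. Since $F-F_1$ is $\upsilon$-Lipschitz, passing from $F_1$ to $F$ costs at most $2\upsilon$.

For Algorithm 2, Proposition C.2 bounds the expected uniform distance on $\mathcal N$ between each synthetic loss and $F_i$ by $O(\Psi\sqrt\ell\ln^{1/4}(1/\delta))$. This term dominates the sampling and net errors. The same bound holds for the average over silos, and minimizing that average loses at most twice as much. ∎

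*Proof of Theorem 2.2.* Apply Proposition C.1 to all $nN$ records and a $1/(nN)$-net. The preceding calculation gives the risk bound. Round the sampling probabilities to finite precision and compute the result by Proposition C.3. If the total statistical error is at most $\delta/4$, each permitted view is $(\epsilon,(1+e^\epsilon)\delta/4)$-DP, hence $(\epsilon,\delta)$-DP. The risk changes by $O(\delta)$. ∎

## E Supplemental Material for Section 3: Lower Bounds

### E.1 From Selection to Smooth Losses

Let $\phi(u)=\phi_0(1-16\|u\|^2)_+^2$ with $\phi_0=1/200$. A maximal $\frac12$-separated subset of $\mathcal W$ has at least $2^d$ points, by comparing volumes. So for any index set $\mathcal V$ with $|\mathcal V|\le2^d$, we can fix $\frac12$-separated centers $(w_v)_{v\in\mathcal V}$ in $\mathcal W$. Let $\hat v(w)$ index a center nearest to $w$.

**Lemma E.1.** For $Y:\mathcal V\to[-1,1]$, let $F_Y(w)=-\sum_v\phi(w-w_v)Y(v)$. Then $\nabla F_Y$ is $1$-Lipschitz and $\|\nabla F_Y\|\le\max_v|Y(v)|/10$. Moreover, for all $w$ and $v$,
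$$F_Y(w)-\min_{\mathcal W}F_Y\ge\phi_0\big[Y(v)-Y(\hat v(w))_+\big].$$

*Proof.* The function $\phi$ is continuously differentiable and vanishes for $\|u\|\ge1/4$. Inside this ball, $\|\nabla\phi\|\le16\phi_0$ and $\|\nabla^2\phi\|\le192\phi_0$. The open supports of the translates are disjoint, which gives the first two claims. For the last claim, $F_Y(w_v)=-\phi_0Y(v)$, and only the term $\hat v(w)$ can be nonzero at $w$. ∎

In particular, $f(w,x)=-\sum_v\phi(w-w_v)h_v(x)$ satisfies Assumption 1 for any functions $h_v:\mathcal X\to[-1,1]$.

### E.2 Reduction to a Single Silo

**Lemma E.2.** Let $\mathcal A$ be $t$-private with $N/2\le t\le N-1$. Let $J$ be a set of $s=2t-N+2$ silos, and let $\mu=\bigotimes_{i=1}^N\mu_i$ for laws $\mu_i$ on $\mathcal X^n$. There are $(\epsilon,\delta)$-DP algorithms $R_i,R_i'$ on $\mathcal X^n$, depending only on $\mathcal A$, $J$ and $\mu$, with the following property. If $\nu$ is obtained from $\mu$ by replacing $\mu_i$ with $\nu_i\ll\mu_i$ for each $i\in J$, then
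$$\mathrm{TV}(\mathcal A(\mu),\mathcal A(\nu))\le\sum_{i\in J}\Big[\mathrm{TV}(R_i(\mu_i),R_i(\nu_i))+\mathrm{TV}(R_i'(\mu_i),R_i'(\nu_i))\Big].$$

*Proof.* All expectations are under $\mu$.

**Cuts:** Split the parties into sets $P$ and $P'$, whose data and coins are $U$ and $U'$. Define a transcript $T$ as follows. In each step, record the sum submitted by $P$ if some recipient lies in $P'$. Record the sum submitted by $P'$ if some recipient lies in $P$.

Each side can compute $T$ from its view, by subtracting its own contribution from the sums it receives. Conversely, by induction on the steps, the two views are functions of $(U,T)$ and $(U',T)$. Each entry of $T$ is a function of the earlier entries and only one of $U,U'$. Hence, again by induction, $U$ and $U'$ are conditionally independent given $T$.

**A chain of cuts:** Relabel so that $J=[s]$. Let $P_0$ consist of $N-1-t$ silos outside $J$, which is possible since $N-1-t+s=t+1\le N$. Let $P_i=P_0\cup[i]$, and let $P_i'$ contain the server and all other silos. For $i\in[s]$, both $P_{i-1}$ and $P_i'$ contain at most $t$ silos, and neither contains silo $i$.

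Let $R_i(X)$ and $R_i'(X)$ be the views of $P_{i-1}$ and $P_i'$ when silo $i$ holds $X$ and the other data sets are drawn from $\mu$. Both algorithms are $(\epsilon,\delta)$-DP. Denote the two distances in the $i$-th summand by $\tau_i$ and $\tau_i'$.

Let $V_i$ be the view of $P_i'$, and set
$$\rho_i=\frac{d\nu_i}{d\mu_i}(X_i),\qquad\Lambda_i=\mathbb E[\rho_1\cdots\rho_i\mid V_i],\qquad e_i=\mathbb E(1-\Lambda_i)_+.$$
Then $e_0=0$. Also, $e_s$ is the distance between the laws of $V_s$ under $\mu$ and $\nu$, and $V_s$ determines the output. So it suffices to show that $e_i\le e_{i-1}+\tau_i+\tau_i'$.

Let $T$ be the transcript of the cut $(P_{i-1},P_{i-1}')$. By conditional independence, $\Lambda_{i-1}$ is a function of $T$. Both $V_i$ and $\rho_i$ are functions of $V_{i-1}$, so $\Lambda_i=\mathbb E[\Lambda_{i-1}\rho_i\mid V_i]$. Therefore
$$1-\Lambda_i=\big(1-\mathbb E[\rho_i\mid V_i]\big)+\mathbb E\big[(1-\Lambda_{i-1})\rho_i\mid V_i\big].$$
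Taking positive parts and using $0\le(1-\Lambda_{i-1})_+\le1$, we get
$$e_i\le\tau_i'+\mathbb E\big[(1-\Lambda_{i-1})_+\,\mathbb E[\rho_i\mid T]\big]\le\tau_i'+e_{i-1}+\mathbb E\big(\mathbb E[\rho_i\mid T]-1\big)_+.$$
The last term is the distance between the laws of $T$ when only $\mu_i$ is replaced by $\nu_i$. It is at most $\tau_i$, because $T$ is a function of the view of $P_{i-1}$. ∎

We use the lemma in the following form. Suppose that $v$ is uniform on $[K]$, that each silo $i\in J$ draws its data from $\nu_i^v$, and that the other silos draw theirs from $\mu$. Under $\mu$ the output is independent of $v$. So any guess $\hat v$ computed from the output satisfies
$$\mathbb P(\hat v=v)\le\frac1K+2\sum_{i\in J}\ \sup_R\ \operatorname{avg}_v\mathrm{TV}(R(\mu_i),R(\nu_i^v)),\tag{2}$$
where $R$ ranges over $(\epsilon,\delta)$-DP algorithms on $\mathcal X^n$.

### E.3 Proof of Theorem 3.2: Identical Silos

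**Instance:** Set
$$H=\min\{d/2,n\},\quad K=\lceil e^H\rceil,\quad a=\sqrt{H/(2n)},\quad\tau=\frac1{100nN},\quad Q=\lceil4H/\tau^2\rceil.$$
In this subsection, $\langle\cdot,\cdot\rangle$ is the inner product on $\mathbb R^Q$ divided by $Q$. There exist $g_1,\dots,g_K\in\{\pm1\}^Q$ such that:

- (i) $\langle g_v,g_{v'}\rangle\le1/2$ whenever $v\ne v'$;
- (ii) for every $u\in[-1,1]^Q$, fewer than $Q$ indices $v$ satisfy $|\langle g_v,u\rangle|>\tau$.

To see this, choose the $g_v$ uniformly at random. Property (i) fails with probability at most $K^2e^{-Q/8}<1/2$. If (ii) fails, there are $Q$ distinct indices, signs, and a vector $u$ for which the average of $\pm\langle g_v,u\rangle$ exceeds $\tau$. By linearity we may take $u\in\{\pm1\}^Q$. Hoeffding's inequality and a union bound show that this has probability at most $(4K)^Qe^{-Q^2\tau^2/2}<1/2$.

Let $\mathcal X=[Q]\times\{\pm1\}$, with uniform law $\mathcal U$, and let $h_v(q,\xi)=\xi g_v(q)$. Assumption 3 gives $|\mathcal X|\le2^b$ and $K\le2^d$. Use the loss of Section E.1. Draw $v$ uniformly, and let every silo sample from the law $\mathcal D^v$ with density $1+ah_v$ relative to $\mathcal U$.

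**One silo:** Let $R$ be $(\epsilon,\delta)$-DP, let $X\sim\mathcal U^n$, and let $Z=R(X)$. Put $\rho_{v,j}=\prod_{j'<j}(1+ah_v(x_{j'}))$. The likelihood ratio of $(\mathcal D^v)^n$ to $\mathcal U^n$ telescopes as $1+a\sum_j\rho_{v,j}h_v(x_j)$. Therefore
$$\mathrm{TV}\big(R(\mathcal U^n),R((\mathcal D^v)^n)\big)\le\frac12\sum_{j=1}^n\mathbb E\Big[\rho_{v,j}\,\big|\mathbb E[h_v(x_j)\mid Z,x_{-j}]\big|\Big].$$

Fix $x_{-j}$ and apply Lemma C.5 to the record $y=x_j$. The term $p(z)$ contributes nothing, because $h_v$ has mean zero. The term $p^{(2)}$ contributes at most $2\delta\rho_{v,j}$. For $p^{(1)}$, apply (ii) to the part of $p^{(1)}(z,\cdot)/(2p(z))$ that is odd in $\xi$. This gives a set $S_z$ with $|S_z|<Q$ such that
$$\big|\mathbb E_y\,h_v(y)p^{(1)}(z,y)\big|\le2p(z)\big(\tau+\mathbb 1\{v\in S_z\}\big).$$
By Cauchy–Schwarz, $\operatorname{avg}_v\rho_{v,j}\mathbb 1\{v\in S_z\}\le(\operatorname{avg}_v\rho_{v,j}^2)^{1/2}\sqrt{Q/K}$. Also $\mathbb E\rho_{v,j}=1$ and $\mathbb E\rho_{v,j}^2\le(1+a^2)^n\le e^{H/2}$. Hence
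$$\operatorname{avg}_v\mathrm{TV}\big(R(\mathcal U^n),R((\mathcal D^v)^n)\big)\le n\big(\tau+\sqrt Qe^{-H/4}+\delta\big)\le\frac3{100N},$$
where the last step uses Assumption 3.

**Excess risk:** By (2) with $t=N-1$, we have $\mathbb P(\hat v(w_{\rm priv})=v)\le1/K+0.06\le1/2$. The population loss is $F_Y$ with $Y(v')=a\langle g_v,g_{v'}\rangle$. By (i) and Lemma E.1, a wrong guess costs at least $\phi_0a/2$. So the excess risk, averaged over $v$, is at least $\phi_0a/4\gtrsim\min\{1,\sqrt{d/n}\}$. ∎

### E.4 A Small Cluster Hides the Parities of Its Center

Let $k$ be odd and let $B\ge64k$. Let $\mathcal I=\{\pm1\}\times[B]^k$. For $\iota=(\iota_0,\dots,\iota_k)\in\mathcal I$ and $y\in\mathbb R^B$, define
$$\chi_\iota(y)=\iota_0\prod_{l=1}^k\operatorname{sgn}(y_{\iota_l}).$$
Since $k$ is odd, $\chi_\iota$ is an odd function.

**Lemma E.3.** Let $\theta,u_1,\dots,u_r$ be independent $\mathcal N(0,I_B)$ vectors, and let $y_j=\operatorname{sgn}(\theta+\sigma u_j)\in\{\pm1\}^B$. Let $Z$ be the output of an $(\epsilon,\delta)$-DP algorithm on $(y_1,\dots,y_r)$, with $\epsilon\le1$. If $r\le\sigma\sqrt B/(32\epsilon)$, then
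$$\operatorname{avg}_\iota\mathbb E\,\big|\mathbb E[\chi_\iota(\theta)\mid Z]\big|\le3\cdot2^{-k/2}+\frac{32r\delta}\sigma.$$

*Proof.* Let $p_z(\theta)$ be the density of $Z$ given $\theta$. It is a smooth Lipschitz function of $\theta$. Let $\pi_z=\mathbb Ep_z(\theta)$, and ignore those $z$ with $\pi_z=0$. We must bound $\int\operatorname{avg}_\iota|\mathbb E[\chi_\iota(\theta)p_z(\theta)]|\,dz$. Put $h=\sqrt B/4\ge2$.

**Step 1: The likelihood is nearly log-Lipschitz.** Differentiating the Gaussian densities gives
$$\nabla p_z(\theta)=\frac1\sigma\sum_{j=1}^r\mathbb E_{u_j}\big[u_j\,p(z\mid\theta,y_j)\big].$$
For fixed $\theta$, the density $p(z\mid\theta,y_j)$ is DP in $y_j$ and has average $p_z(\theta)$. Decompose it by Lemma C.5. The average contributes zero, since $\mathbb Eu_j=0$. Testing against unit vectors gives $\|\mathbb E[u_jp^{(1)}]\|\le2\epsilon p_z(\theta)$. Finally, $\int\|\mathbb E[u_jp^{(2)}]\|\,dz\le2\delta\,\mathbb E\|u_j\|\le2\delta\sqrt B$.

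Since $2\epsilon r/\sigma\le h/4$, there are functions $e_z\ge0$ such that, for every $\theta$,
$$\|\nabla p_z(\theta)\|\le\frac h4p_z(\theta)+e_z(\theta),\qquad\int e_z(\theta)\,dz\le\frac{2r\delta\sqrt B}\sigma.\tag{3}$$

**Step 2: Large likelihoods carry little mass.** Let $M_z(\lambda)=\mathbb E[p_z\mathbb 1\{p_z>\lambda\}]$ and $\lambda_0=\pi_z/\Phi(-h)$. For $\lambda\ge\lambda_0$, Markov's inequality gives $\mathbb P(p_z>\lambda)\le\Phi(-h)$. Apply Proposition C.4 to $(p_z-\lambda)_+$ and then use (3):
$$M_z(2\lambda)\le2\,\mathbb E(p_z-\lambda)_+\le\frac2h\,\mathbb E\big[\|\nabla p_z\|\mathbb 1\{p_z>\lambda\}\big]\le\frac12M_z(\lambda)+\frac2h\,\mathbb Ee_z.$$
Iterating $k$ times gives $M_z(2^k\lambda_0)\le2^{-k}\pi_z+(4/h)\,\mathbb Ee_z$. Hence
$$\int M_z(2^k\lambda_0)\,dz\le2^{-k}+\frac{32r\delta}\sigma.\tag{4}$$

**Step 3: A bounded likelihood correlates with few parities.** Let $\tilde p_z=p_z\mathbb 1\{p_z\le2^k\lambda_0\}$. Since $\Phi(-h)\ge e^{-h^2}$ for $h\ge2$, we have $\tilde p_z\le2^ke^{B/16}\pi_z$.

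Let $\theta'$ be an independent copy of $\theta$, and let $S=\frac1B\sum_l\operatorname{sgn}(\theta_l\theta_l')$. Then $\operatorname{avg}_\iota\chi_\iota(\theta)\chi_\iota(\theta')=S^k$. Hoeffding's inequality gives $\mathbb P(S>1/2\mid\theta)\le e^{-B/8}$. Since $k$ is odd, $S^k\le2^{-k}+\mathbb 1\{S>1/2\}$. Therefore
$$\operatorname{avg}_\iota\big(\mathbb E[\chi_\iota\tilde p_z]\big)^2=\mathbb E\big[\tilde p_z(\theta)\tilde p_z(\theta')S^k\big]\le\pi_z^2\big(2^{-k}+2^ke^{-B/16}\big)\le2^{1-k}\pi_z^2.$$
By Cauchy–Schwarz, $\int\operatorname{avg}_\iota|\mathbb E[\chi_\iota\tilde p_z]|\,dz\le\sqrt2\cdot2^{-k/2}$. Adding (4) proves the lemma. ∎

### E.5 Proof of Theorems 3.1 and 3.4: Heterogeneous Silos

It suffices to prove Theorem 3.4.

**Parameters:** Let $s=2t-N+2=\gamma N\ge2$. Choose $G=\lfloor N/s\rfloor$ disjoint groups $J_1,\dots,J_G$ of $s$ silos each, so that $1/2\le\gamma G\le1$. For Theorem 3.1 there is a single group, containing all silos.

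Let $k$ be the least odd integer with $2^{-k/2}\le1/(1000nN)$, so $k\lesssim\ell$. Set
$$B=\lfloor b/2\rfloor,\qquad\sigma=\frac1{40k},\qquad r=\Big\lfloor\frac{\sigma\sqrt B}{32\epsilon}\Big\rfloor,\qquad H=\min\Big\{\frac{\gamma d}2,\frac n{10^6}\Big\},$$
$$m=\Big\lceil\max\Big\{\frac{6n}r,4H\Big\}\Big\rceil,\qquad a=\sqrt{H/m}\le\frac12,\qquad K=\lceil e^{0.7H}\rceil.$$
For large $C$, the hypotheses give the following facts.

- $B\ge64k$ and $r\ge\max\{k,10^6\}$.
- $m\le7\cdot10^{-6}n$ and $Nm2^B\le2^b$.
- $2K\le e^H$, and hence $K^G\le e^{d/2}\le2^d$.
- $\ln|\mathcal I|\lesssim\ell^2$, while $H/\ell^2$ exceeds any prescribed constant.

We also have $a^2\ge\frac12\min\{Hr/(6n),1/4\}$. Considering the two possible values of $H$ gives
$$a\gtrsim\min\big\{1,\Psi\sqrt{\gamma/\ell}\big\}.\tag{5}$$

**Instance:** Let $\mathcal X=[N]\times[m]\times\{\pm1\}^B$. Silo $i$ has cluster centers $\theta_{i,1},\dots,\theta_{i,m}\in\mathbb R^B$. Its distribution $\mathcal D_i$ is the law of
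$$\big(i,\ c,\ \operatorname{sgn}(\theta_{i,c}+\sigma u)\big),\qquad c\sim\mathrm{Unif}[m],\quad u\sim\mathcal N(0,I_B).$$

A *codebook* assigns an index $\iota(i,c,v)\in\mathcal I$ to each $i\in[N]$, $c\in[m]$ and $v\in[K]$. Write $\chi_{i,c,v}=\chi_{\iota(i,c,v)}$ and $\eta=\min\{1,\upsilon/a\}$. Use the loss of Section E.1 with $\mathcal V=[K]^G$ and
$$h_{\mathbf v}(i,c,y)=\eta\,\chi_{i,c,v_j}(y)\quad\text{for }i\in J_j.$$
For silos outside the groups, set $h_{\mathbf v}=0$.

The centers are random. Under the *null* law they are independent standard Gaussians. When $v$ is *planted* in silo $i$, they have density
$$\prod_{c=1}^m\big(1+a\chi_{i,c,v}(\theta_{i,c})\big)$$
relative to the null law. Let $\mu_i$ and $\nu_i^v$ be the resulting laws of $X_i$, after averaging over the centers.

Draw $\mathbf v^*$ uniformly from $[K]^G$. Independently across silos, plant $v_j^*$ in every silo of $J_j$, and use the null law elsewhere. For $i\in J_j$, define the population scores
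$$Y_i(v)=\frac1m\sum_{c=1}^m\mathbb E_u\,\chi_{i,c,v}(\theta_{i,c}+\sigma u),\qquad\bar Y_j(v)=\frac1s\sum_{i\in J_j}Y_i(v).$$
Then $F=F_Y$ with $Y(\mathbf v)=\eta\gamma\sum_j\bar Y_j(v_j)$.

In Steps 1 and 2, the codebook entries are independent and uniform on $\mathcal I$. We then fix one good codebook, before any algorithm is chosen.

**Step 1: The planted model is best.** Let $\mathcal E$ be the event that, for every $j$,
$$\bar Y_j(v_j^*)\ge0.95a,\qquad\max_{v\ne v_j^*}\bar Y_j(v)\le0.9a,\qquad\max_{i\in J_j,\,v}|Y_i(v)|\le3a.$$

Condition on $\mathbf v^*$. First take $v\ne v_j^*$. The codebook entries for $v$ in group $j$ are independent of the centers and carry uniform signs $\iota_0$. So, given the centers, the $sm$ terms of $\bar Y_j(v)$ are independent, symmetric and bounded by $1$. Hoeffding's inequality, with $s\ge2$ and $ma^2=H$, gives
$$\mathbb P(\bar Y_j(v)>0.9a)\le e^{-0.81H},\qquad\mathbb P(|Y_i(v)|>3a)\le2e^{-2H}.$$

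Now take $v=v_j^*$. Given the codebook, the terms are independent. Each has mean $a\,\mathbb E[\chi(\theta)\chi(\theta+\sigma u)]$, where $\chi$ is the relevant parity and $\theta$ is standard Gaussian. A coordinate changes sign with probability $\arctan(\sigma)/\pi\le\sigma/2$. So the mean lies in $[(1-k\sigma)a,a]=[0.975a,a]$. Hoeffding's inequality gives
$$\mathbb P(\bar Y_j(v_j^*)<0.95a)\le e^{-H/1600},\qquad\mathbb P(|Y_i(v_j^*)|>3a)\le2e^{-2H}.$$
Altogether,
$$\mathbb P(\mathcal E^c)\le N\big(Ke^{-0.81H}+e^{-H/1600}+2Ke^{-2H}\big).\tag{6}$$

**Step 2: Earlier clusters do not reveal which parity matters.** Fix a silo $i$ and a cluster $c$, and let the centers follow the null law. Define
$$\rho_{v,c}=\prod_{c'<c}\big(1+a\chi_{i,c',v}(\theta_{i,c'})\big),\qquad\omega_c(\iota)=\frac1K\sum_{v=1}^K\rho_{v,c}\,\mathbb 1\{\iota(i,c,v)=\iota\},$$
$$\Delta_{i,c}=\mathbb E_\theta\sum_{\iota\in\mathcal I}\Big(\omega_c(\iota)-\frac1{|\mathcal I|}\Big)_+.$$
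We claim that, in expectation over the codebook,
$$\mathbb E\Delta_{i,c}\le e^{-H/1800}+\sqrt{|\mathcal I|}\,e^{-H/20}.\tag{7}$$

Fix the centers. The pairs $(\rho_{v,c},\iota(i,c,v))$ are i.i.d. over $v$, and their two components are independent. Each $\rho_{v,c}$ is a product of $c-1$ independent factors $1+a\xi$ with $\xi$ a uniform sign. Split $\omega_c=\omega'+\omega''$ according to whether $\rho_{v,c}\le e^{0.6H}$ or not.

The expected total mass of $\omega''$ is $\mathbb E[\rho_{v,c}\mathbb 1\{\rho_{v,c}>e^{0.6H}\}]$. This equals the probability that $\sum_{c'<c}\ln(1+a\xi_{c'})>0.6H$ when the signs are independent with mean $a$. For $a\le1/2$, each summand ranges over an interval of length at most $3a$, and its mean is
$$\sum_{l\ge1}\frac{a^{2l}}{2l(2l-1)}\le0.55a^2.$$
By Hoeffding's inequality, the probability is at most $\exp(-2(0.05H)^2/(9ma^2))=e^{-H/1800}$.

Each $\omega'(\iota)$ has mean at most $1/|\mathcal I|$ and variance at most $e^{0.6H}/(K|\mathcal I|)\le e^{-0.1H}/|\mathcal I|$. Summing the standard deviations over $\iota$ proves (7).

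By (6), (7) and the lower bound on $H/\ell^2$, some codebook satisfies
$$\mathbb P(\mathcal E^c)+\sum_{i,c}\Delta_{i,c}\le0.01.\tag{8}$$
Fix this codebook, and with it the loss $f$.

**Step 3: One silo reveals almost nothing.** Let $R$ be any $(\epsilon,\delta)$-DP algorithm, and let $Z=R(X_i)$ under the null law. Let $\mathcal G_c$ consist of all $n$ cluster labels, together with the centers and records of the clusters other than $c$. Put
$$\psi_c(\iota)=\big|\mathbb E[\chi_\iota(\theta_{i,c})\mid Z,\mathcal G_c]\big|\le1.$$
The planted density telescopes as $1+a\sum_c\rho_{v,c}\chi_{i,c,v}(\theta_{i,c})$, and $\rho_{v,c}$ is determined by $\mathcal G_c$. By the triangle and Jensen inequalities,
$$\operatorname{avg}_v\mathrm{TV}(R(\mu_i),R(\nu_i^v))\le\sum_c\mathbb E\sum_\iota\omega_c(\iota)\psi_c(\iota)\le\sum_c\big(\mathbb E\operatorname{avg}_\iota\psi_c(\iota)+\Delta_{i,c}\big).$$

Let $r_c$ be the number of records in cluster $c$. It is binomial with mean $n/m\le r/6$, so $\mathbb P(r_c>r)\le(e/6)^r\le2^{-k}$. Given $\mathcal G_c$, the center $\theta_{i,c}$ is still standard Gaussian, and $Z$ is a DP function of the $r_c$ records of cluster $c$. Thus Lemma E.3 applies whenever $r_c\le r$. Since $\sum_cr_c=n$ and $m\le n$, we obtain
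$$\operatorname{avg}_v\mathrm{TV}(R(\mu_i),R(\nu_i^v))\le4n2^{-k/2}+\frac{32n\delta}\sigma+\sum_c\Delta_{i,c}.\tag{9}$$

**Step 4: Excess risk.** Let $\mathcal A$ be $t$-private, and write $\hat v(w_{\rm priv})=(\hat v_1,\dots,\hat v_G)$. Fix $j$ and condition on the other coordinates of $\mathbf v^*$. The data sets outside $J_j$ are then independent, and their laws do not depend on $v_j^*$. Apply (2) with $J=J_j$, and use (8) and (9):
$$\mathbb P(\hat v_j=v_j^*)\le\frac1K+8nN2^{-k/2}+2560\,nNk\delta+0.02\le0.1.$$
The last inequality uses $k\lesssim\ell$ and $\delta\le1/(CnN\ell)$.

On $\mathcal E$, Lemma E.1 gives $\|\nabla F_i\|\le0.3\eta a$ for every $i$. So $\|\nabla F_i-\nabla F\|\le\eta a\le\upsilon$, and Assumption 2 holds. On the same event, Lemma E.1 also gives
$$F(w_{\rm priv})-F^*\ge\phi_0\eta\gamma\sum_j\big[\bar Y_j(v_j^*)-\bar Y_j(\hat v_j)_+\big]\ge0.05\,\phi_0\eta a\gamma\,\big|\{j:\hat v_j\ne v_j^*\}\big|.$$
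For each $j$, the event $\mathcal E\cap\{\hat v_j\ne v_j^*\}$ has probability at least $0.89$. Since $\gamma G\ge1/2$,
$$\mathbb E\big[(F(w_{\rm priv})-F^*)\mathbb 1_{\mathcal E}\big]\ge0.02\,\phi_0\eta a=0.02\,\phi_0\min\{a,\upsilon\}.\tag{10}$$

The event $\mathcal E$ depends only on $\mathbf v^*$ and the centers. So some fixed $\mathcal D_1,\dots,\mathcal D_N$ satisfying Assumption 2 force excess risk at least the right side of (10). Combining this with (5) completes the proof. ∎

**Remark E.1 (Federated Empirical Risk Minimization).** For unrestricted heterogeneity, the same bound holds for the worst-case excess *empirical* risk. Take $\eta=1$, and let $\widehat F$ be the pooled empirical loss. Hoeffding's lemma, applied within each group, gives
$$\mathbb E\sup_w|\widehat F(w)-F(w)|\le\phi_0\sqrt{\frac{2\ln(2K)}{sn}}\le\phi_0a\sqrt{m/n}\le0.003\,\phi_0a.$$
By (10), the expected excess empirical risk is at least $0.014\,\phi_0a$.

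## F Limitations

The lower bounds concern worst-case losses, and the constants are large. They do not rule out gains from collaboration for particular model classes. They also concern excess risk only, and say nothing about the optimal gradient norm.

The matching algorithms take exponential time. Privacy is information-theoretic throughout. Against computationally bounded adversaries, secure computation based on oblivious transfer recovers the central rate for every $t$.

Finally, independence of $N$ holds up to logarithmic factors and within Assumption 3, which excludes exponentially many silos.
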